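# Beyond the Expected Kernel: Exact Errors and a Sample Size Threshold for Overparameterized Learning Under Class Imbalance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mor and Carmon (2025) derive closed-form test errors for margin adjustment in an imbalanced Gaussian mixture after replacing the kernel matrix by its expectation. We analyze the trained classifier itself, and let the class sizes grow with the dimension $d$. The relevant scale for the sample size $N$ is $L=\sqrt{dN_{\min}}$, where $N_{\min}$ is the size of the smallest class. For $N=O(L)$ we approximate the test logits, with a convergence rate, by a convex program of bounded dimension. Without a bias, the closed-form error of tuned margin adjustment is asymptotically exact whenever $N\log N\ll d$. With a learned bias it is exact for $1\ll N\ll L$, but the limit is random for fixed $N$, and for $N\gg L$ the worst class error tends to $1$ for every choice of margins.

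## 1 Introduction

On separable data, gradient descent on the cross-entropy loss converges in direction to the maximum margin (MM) classifier (Soudry et al., 2018), which can be very inaccurate on rare classes. Margin adjustment (MA), class-dependent temperature (CDT; Ye et al., 2020) and logit adjustment (LA; Menon et al., 2021) are designed to correct this.

Mor and Carmon (2025) compare these methods in a multiclass Gaussian mixture. Their main theorem (their Theorem 4.1) solves the MA problem with the kernel matrix replaced by its expectation. From it they derive tuned margins $\delta^\star$ and formulas for the resulting error. They support the replacement by a concentration bound and by simulations, but do not prove that it preserves the test error. Concentration alone cannot show this, because the test logits and the discarded kernel entries both fluctuate on the scale $d^{-1/2}$. The rigorous analyses we know of assume $N\asymp d$, or give only bounds or zero-one laws (see Section 5).

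**Our contribution.** We prove results about the exact margin maximizer, for any fixed number of classes and for class sizes of different orders of magnitude.

1. We introduce a *smoothed* version of the expected kernel approximation. When $N=O(L)$, it gives the test logits up to a relative error of $N^{-1/2}+\sqrt{N/d}$ (Theorem 3.2). The class means need not be orthogonal, and the training points need not all be support vectors. If the bias is weakly penalized we require a connectivity condition, which we verify for balanced margins.
2. We determine when the error formulas of Mor and Carmon hold for the trained classifier, as summarized in the table below.
3. When $N\gg L$ and a bias is learned, no margins work, even if they are chosen after seeing the data. This includes instances where the expected kernel predicts an arbitrarily small error.

| Sample size | No bias (Theorem 4.1) | Learned bias |
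|---|---|---|
| $N$ fixed | exact | limit is random and almost surely larger (Theorem 4.3) |
| $1\ll N\ll L$ | exact | exact (Theorem 4.2) |
| $N\asymp L$ | exact | smoothing is needed (Proposition 4.4, Corollary 4.5) |
| $L\ll N$, $N\log N\ll d$ | exact | worst class error tends to $1$ for all margins (Theorem 4.6) |

**Paper organization.** Section 2 fixes the setting. Section 3 defines the smoothed approximation and states its guarantee, and Section 4 treats the regimes in the table. Section 5 covers earlier work and limitations. The proofs are in the appendix.

## 2 Preliminaries

**Notation.** We write $v_{[j]}$ for the entries of a vector, $e_y$ for the standard basis vectors, and $f_y=e_y-\frac1c\mathbf 1\in\mathbb R^c$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm. We let $Q(x)=\mathbb P(\mathcal N(0,1)>x)$. All limits are as $d\to\infty$ with the number of classes $c\ge2$ fixed. Every other parameter may depend on $d$.

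### 2.1 Hypothesis class and error metrics

A predictor $(W,b)\in\mathbb R^{d\times c}\times\mathbb R^c$ assigns logits $W^\top x+b$ to an input $x$. For a test point from class $y$, let $\mathrm{Err}_{y\to k}$ be the probability that logit $k$ exceeds logit $y$, and let $\mathrm{Err}_y$ be the probability that some logit does. Both are conditional on the training set. Define
$$\mathrm{Err}_{\rm wc}=\max_y\mathrm{Err}_y,\qquad \mathrm{Err}_{\rm pair}=\max_{y\ne k}\mathrm{Err}_{y\to k},$$
so that $\mathrm{Err}_{\rm pair}\le \mathrm{Err}_{\rm wc}\le(c-1)\mathrm{Err}_{\rm pair}$.

### 2.2 Learning methods

Given $\delta\in(0,\infty)^c$ and $\rho\in(0,\infty]$, the trained predictor solves
$$\min_{W,b}\ \|W\|_F^2+\rho\|b\|^2\quad\text{subject to}\quad W^\top x_i+b\in P_{y_i}\ \text{ for all } i\le N, \tag{1}$$
where $\rho=\infty$ means $b=0$. The constraint sets are
$$\text{MA: } P_y=\{z: z_{[y]}-z_{[k]}\ge\delta_y\ \ \forall k\ne y\},\qquad \text{CDT: } P_y=\{z: z_{[y]}/\delta_y-z_{[k]}/\delta_k\ge1\ \ \forall k\ne y\}.$$
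MM is MA with $\delta=\mathbf 1$, and LA subtracts a deterministic vector from the MM bias.

Let $D_y(h)=\mathrm{Proj}_{P_y}(h)-h$ be the shortest displacement that moves $h$ into $P_y$. For MA,
$$D_y(h)=\sum_{k\ne y}\lambda_{yk}(h)(e_y-e_k),$$
where $\lambda_{yk}(h)\ge0$ are the multipliers of the projection.

### 2.3 Data model

Class $y$ has $N_y$ training points, indexed by $S_y$, with $N_1\le\dots\le N_c$ and $N=\sum_yN_y$. Each point is $x_i=\mu_{y_i}+g_i$ with independent $g_i\sim\mathcal N(0,I_d/d)$. Put
$$L=\sqrt{dN_1},\qquad \gamma_y=\|\mu_y\|^2=\frac{s_y}{\sqrt d}=\frac{\theta_y}{L},\qquad \xi_y=\gamma_y+\frac1{N_y},\qquad M=\sum_y\frac1{\xi_y}.$$

**Throughout we assume that $\varepsilon:=\sqrt{N/d}\to0$, and that each $\theta_y$ is bounded away from $0$ and $\infty$.** In particular $N_1\ll L\ll d$. The asymptotic setting of Mor and Carmon is the special case of orthogonal means with $N_y$ and $s_y$ fixed.

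Given the training set, the logits of a test point from class $y$ have the law
$$\mathcal N\big(u_y,\ W^\top W/d\big),\qquad u_y:=W^\top\mu_y+b. \tag{2}$$

## 3 Analytical approximation

For a centered Gaussian vector $\zeta\in\mathbb R^c$, possibly zero, consider the strongly convex function
$$F_\zeta(V,b)=\tfrac12\|V\|_F^2+\tfrac\rho2\|b\|^2+\tfrac12\sum_yN_y\,\mathbb E\big\|D_y(V^\top\mu_y+b+\zeta)\big\|^2 .$$
Its minimizer is characterized by
$$V=\sum_y\mu_yA_y^\top,\qquad \rho b=\sum_yA_y,\qquad A_y=N_y\,\mathbb E\,D_y(V^\top\mu_y+b+\zeta). \tag{3}$$
Here and below, the equation for $b$ reads $b=0$ when $\rho=\infty$. System (3) is deterministic, and its unknowns are the $c^2+c$ entries of $A_1,\dots,A_c$ and $b$.

### 3.1 Expected kernel approximation

Let $K$ be the Gram matrix of the training points. Then $\mathbb EK$ is the Gram matrix of the vectors $(\mu_{y_i},e_i)\in\mathbb R^{d+N}$. Writing (1) for these vectors and minimizing over the last $N$ coordinates gives $2F_0$.

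Let $\tilde V,\tilde b,\tilde A_y$ solve (3) for $\zeta=0$. The approximation of Mor and Carmon replaces (2) by $\mathcal N(\tilde u_y,\Sigma)$, where
$$\tilde u_y=\tilde V^\top\mu_y+\tilde b,\qquad \Sigma=\frac1d\Big(\tilde V^\top\tilde V+\sum_y\frac{\tilde A_y\tilde A_y^\top}{N_y}\Big).$$
We measure logits in units of $\tau:=\sqrt{\operatorname{tr}\Sigma}>0$.

For MA with orthogonal means, their Theorem 4.1 states in our notation that
$$\tilde b=\frac1{M+\rho}\sum_y\frac{\delta_y}{\xi_y}f_y,\qquad \tilde A_y=\frac{\delta_yf_y-\tilde b}{\xi_y}. \tag{4}$$
Its proof takes all constraints to be tight, which requires a condition on $\delta$.

**Proposition 3.1.** *For MA with orthogonal means, (4) solves the expected kernel problem if and only if the vector $\tilde b$ in (4) satisfies $\delta_y+c\,\tilde b_{[k]}\ge0$ for all $y\ne k$.*

The condition always holds when $\rho=\infty$. It fails, for example, for three classes with equal $\xi_y$, $\rho\le M$ and $\delta=(8,1,1)$. Tildes will always refer to the true minimizer of $F_0$.

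### 3.2 Smoothed approximation

The expected kernel treats all training points of a class alike. In reality each point also meets the weights contributed by the other points, and this perturbs its logits by noise of covariance roughly $\Sigma$. With margins $\delta_y\approx1/N_y$ we have $\tau\asymp1/L$, so the noise reaches the size of the smallest margin when $N\asymp L$.

We therefore solve (3) a second time, with $\zeta\sim\mathcal N(0,\Sigma)$. We call the resulting values of $V^\top\mu_y+b$ the *smoothed logits* $u_y^{\rm sm}$. Our main approximation result shows that this single correction is enough.

**Theorem 3.2.** *Let $N\to\infty$ and $N=O(L)$, with arbitrary angles between the means. Suppose that for a constant $\eta>0$ one of the following holds.*

*(i) The method is MA or CDT with any $\delta$, and $\eta N\le\rho\le\infty$.*

*(ii) The method is MA with any $\rho$, and the following graph on $[c]$ is connected: join $k$ and $j$ whenever $N_k\ge\eta N$ and $\mathbb E\lambda_{kj}(u^{\rm sm}_k+\zeta)\ge\eta\tau$.*

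*Then the solution of (1) satisfies*
$$\max_y\|u_y-u_y^{\rm sm}\|=O_P\Big(\tau\big(N^{-1/2}+\sqrt{N/d}\big)\Big),\qquad \|W^\top W/d-\Sigma\|=O_P\big(\tau^2\sqrt{N/d}\big).$$
*Suppose in addition that class $y$ has no ties, meaning that $|\langle u_y^{\rm sm},e_y-e_k\rangle|+\|\Sigma^{1/2}(e_y-e_k)\|\ge\eta\tau$ for all $k\ne y$. Then $\mathrm{Err}_y$ and each $\mathrm{Err}_{y\to k}$ differ by $o_P(1)$ from their values under $\mathcal N(u_y^{\rm sm},\Sigma)$.*

Condition (ii) says that the constraints of the large classes determine the bias. A post-hoc logit adjustment shifts $u_y$ and $u^{\rm sm}_y$ equally, so the theorem also covers LA, with ties checked after the shift.

## 4 Analysis of margin adjustment

For orthogonal means, Mor and Carmon recommend the margins
$$\delta^\star_y\propto\frac{\xi_y}{\gamma_y+2/(M+\rho)}.$$
They predict that $\mathrm{Err}_{\rm pair}$ tends to $\max_{y\ne k}Q(z^\infty_{yk})$ when $\rho=\infty$ and to $\max_{y\ne k}Q(z_{yk})$ when $\rho$ is fixed and finite, where
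$$z^\infty_{yk}=\Big(\frac1{s_y^2N_y}+\frac1{s_k^2N_k}\Big)^{-1/2},\qquad z_{yk}=\frac{s_y+s_k}{2\sqrt{1/N_y+1/N_k}} .$$
All results in this section concern the exact MA solution of (1).

### 4.1 No bias

**Theorem 4.1.** *Let the means be orthogonal, $\rho=\infty$, $\delta=\delta^\star$ and $N\log N=o(d)$. Then $\mathrm{Err}_{\rm pair}=\max_{y\ne k}Q(z_{yk}^\infty)+o_P(1)$.*

This holds for fixed and for growing class sizes, with no restriction on their ratios.

### 4.2 Learned bias below the threshold

**Theorem 4.2.** *Let $N\to\infty$, $N=O(L)$ and $\min_{y\ne k}\lambda_{yk}(\tilde u_y)/\tau\to\infty$. Then $u_y=\tilde u_y+o_P(\tau)$ and $W^\top W/d=\Sigma+o_P(\tau^2)$.*

*In particular, for orthogonal means, fixed $\rho<\infty$, $\delta=\delta^\star$ and $1\ll N\ll L$, we have $\mathrm{Err}_{y\to k}=Q(z_{yk})+o_P(1)$ for all $y\neq k$.*

The assumption $N\to\infty$ cannot be dropped. For fixed class sizes, the kernel fluctuations survive in the bias.

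**Theorem 4.3.** *Let the means be orthogonal, let $N_y$, $s_y$ and $\rho<\infty$ be fixed, and let $\delta=\delta^\star$. Then, jointly over $y\ne k$,*
$$\mathrm{Err}_{y\to k}\ \Rightarrow\ Q\left(z_{yk}+\frac{\sqrt N}{N+\rho}\cdot\frac{Z_y/\sqrt{N_y}-Z_k/\sqrt{N_k}}{\sqrt{1/N_y+1/N_k}}\right),$$
*where $Z_1,\dots,Z_c$ are independent standard Gaussians.*

The random term changes sign when $y$ and $k$ are exchanged, while $z_{yk}$ does not. Hence the limit of $\mathrm{Err}_{\rm pair}$ almost surely exceeds the predicted value. For a few hundred samples the correction is small, which is consistent with the simulations of Mor and Carmon.

### 4.3 Learned bias at the threshold

When $N\asymp L$ and $\rho\gtrsim L$, part (i) of Theorem 3.2 covers all margins. For smaller $\rho$ we verify condition (ii).

**Proposition 4.4.** *Let $\rho=o(L)$, $N_y/L\to n_y\in[0,\infty)$ with $n_c>0$, and $N_y\delta_y\to a_y\in[0,\infty)$. Let $\mathcal R=\{y:n_y=0\}$ and $\bar a=\frac1c\sum_{y\in\mathcal R}a_y$. If $a_y>\bar a$ for all $y\in \mathcal R$, then condition (ii) of Theorem 3.2 holds for large $d$. In particular it holds for $\delta_y=1/N_y$.*

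With two classes the smoothed program has an explicit solution. Let $\varphi(x)=\mathbb E(x+Z)_+$ for $Z\sim\mathcal N(0,1)$. This is an increasing bijection from $\mathbb R$ to $(0,\infty)$.

**Corollary 4.5.** *Let $c=2$ with orthogonal means, $\rho=o(L)$, $N_2/L\to n\in(0,\infty)$ and $\theta_1+\theta_2\to\Theta$. Let $\delta_1=1/N_1$ and $N_2\delta_2\to a\in[0,\infty)$. Then, in probability,*
$$\mathrm{Err}_1\to Q(\Theta-x),\qquad \mathrm{Err}_2\to Q(x),\qquad x=\frac an-\varphi^{-1}\Big(\frac1n\Big).$$
*The minimum over $a$ of the limiting worst class error is $Q\big(\min\{\Theta/2,\ \Theta+\varphi^{-1}(1/n)\}\big)$.*

The expected kernel gives $(a-1)/n$ in place of $x$. This is strictly smaller, so the expected kernel underestimates the minority error for every $a$. Its optimal value $Q(\Theta/2)$ is attained for some $a$ exactly when $n\le1/\varphi(-\Theta/2)$.

### 4.4 Learned bias above the threshold

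**Theorem 4.6.** *Let the means be orthogonal, $\rho=O(L)$, $N/L\to\infty$ and $N\sqrt{\log N}=o(d)$. Then*
$$\inf_{\delta\in(0,\infty)^c}\mathrm{Err}_{\rm wc}\ \to\ 1\quad\text{in probability.}$$

For example, with a minority class of fixed size, a majority class of size $d^{0.51}$ defeats every choice of margins. In contrast, when all $\theta_y$ equal $\theta$, the expected kernel approximation at $\delta^\star$ predicts $\mathrm{Err}_{\rm pair}\le Q(\theta/\sqrt2)+o(1)$ for all class sizes.

**The failure mechanism.** The optimality condition for the bias ties the total dual weight of a large class to that of the smallest class. When $N\gg L$, this leaves too little weight to fit a constant fraction of the large class against noise of size $\tau$. The boundary must then move far into the tail of the large class, and it passes the test mean of another class.

**Undersampling.** Mor and Carmon infer from their formula that discarding data does not help well-tuned MA. Above the threshold it does. For fixed $\rho$, capping every class at $\lceil\sqrt{N_1L}\rceil$ points moves the problem from Theorem 4.6 to Theorem 4.2.

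## 5 Discussion

**Margin maximizers in high dimension.** A standard route to error bounds is to show that every training point is a support vector (Hsu et al., 2021). Wang et al. (2021) show that the multiclass solution then interpolates simplex labels, an idea we use for Theorem 4.3. Lai and Muthukumar (2024) take this route for binary cost-sensitive classifiers without a bias. They assume $d\gtrsim N^2\log N$ and determine the error up to constants in the exponent. Our other proofs do not require all points to be support vectors.

**High dimension and low sample size.** Hall et al. (2005) and Nakayama et al. (2017) show that imbalance shifts the intercept of the binary SVM. They prove zero-one laws for signals stronger than ours, the latter allowing $N$ to grow within $o(\sqrt d)$. Nakayama (2026) obtains nondegenerate limits under a spiked covariance. The randomness in Theorem 4.3 arises with isotropic noise.

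**Proportional asymptotics.** For $N\asymp d$, Kini et al. (2021) and Lyu et al. (2025) compute the error of binary MA, and Loureiro et al. (2021) treat multiclass convex risk minimization. Losses smoothed by Gaussian noise are central to that literature and motivated $F_\zeta$. Corollary 4.5 is a counterpart of the binary formulas there. In our regime the class proportions may vanish, and the covariance of the smoothing is given in advance by the expected kernel.

Lyu et al. also prove a phase diagram for two classes under polynomial imbalance, in which rebalancing succeeds when the signal is polynomially above the critical strength. Our signals have exactly the critical strength, so this does not conflict with Theorem 4.6. Chaudhuri et al. (2023) observed that the tail of a large class displaces the unadjusted maximum margin boundary, and that undersampling repairs this.

**Limitations and future work.** We assume isotropic Gaussian noise and a fixed number of classes, and we report no experiments. Theorem 3.2 does not resolve pairs of classes whose logit difference is $o(\tau)$, and for $\rho\ll N$ it needs the connectivity condition. For $N\gg L$ we leave open the range $L\ll\rho<\infty$ and the behavior of LA and CDT.

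# Appendix

## A Approximation method

We use two published facts.

- The singular values of a $d\times N$ standard Gaussian matrix all lie within $\sqrt N+x$ of $\sqrt d$, with probability at least $1-2e^{-x^2/2}$ (Vershynin, 2012, Corollary 5.35).
- Positive semidefinite matrices satisfy the square root inequality $\|S_1^{1/2}-S_2^{1/2}\|\le\|S_1-S_2\|^{1/2}$ (Bhatia, 1997, Theorem X.1.1).

### A.1 Optimality conditions

Let $X,G\in\mathbb R^{N\times d}$ have rows $x_i$ and $g_i$. The first fact gives $\|GG^\top-I\|=O_P(\varepsilon)$. The $x_i$ are almost surely linearly independent, so (1) is feasible.

Write $z_i=W^\top x_i+b$. The KKT conditions give a matrix $B\in\mathbb R^{N\times c}$ with rows $\beta_i$ such that
$$W=X^\top B,\qquad \rho b=B^\top\mathbf 1,\qquad z_i\in P_{y_i},\qquad \langle\beta_i,z-z_i\rangle\ge0\ \ \forall z\in P_{y_i}.$$
The last two conditions say that $\beta_i=D_{y_i}(z_i-\beta_i)$. Define
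$$A_y=\sum_{i\in S_y}\beta_i,\quad \hat V=\sum_y\mu_yA_y^\top,\quad \hat u_y=\hat V^\top\mu_y+b,\quad \nu_i=W^\top g_i-\beta_i,\quad \hat\nu_i=\nu_i+u_{y_i}-\hat u_{y_i}.$$
Then
$$z_i-\beta_i=u_{y_i}+\nu_i=\hat u_{y_i}+\hat\nu_i,\qquad \beta_i=D_{y_i}(u_{y_i}+\nu_i). \tag{5}$$
The expected kernel solution satisfies the same variational inequalities, with $\tilde\beta_i=\tilde A_{y_i}/N_{y_i}$ and $\tilde z_i=\tilde u_{y_i}+\tilde\beta_i$. Adding the two sets of inequalities gives
$$\sum_i\langle\beta_i-\tilde\beta_i,\ z_i-\tilde z_i\rangle\le0. \tag{6}$$

For any closed convex set $P_y$, the map $-D_y$ is the gradient of the convex function $\frac12\|D_y\|^2$, and
$$\langle D_y(h)-D_y(h+v),v\rangle\ge\|D_y(h)-D_y(h+v)\|^2. \tag{7}$$
In particular $D_y$ is 1-Lipschitz.

For MA, $\lambda_{kj}=-(D_k)_{[j]}$ is also 1-Lipschitz. Moreover $D_k(h)\perp\mathbf 1$, so all biases are orthogonal to $\mathbf 1$, and $\|D_k(h)\|\le\sqrt2\,D_k(h)_{[k]}$. Complementary slackness gives $\lambda_{kj}(h)=(\delta_k+h_{[j]}-h_{[k]}-D_k(h)_{[k]})_+$. Hence, for $j,l\ne k$,
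$$\lambda_{kj}(h)\le(\delta_k+h_{[j]}-h_{[k]})_+\le2D_k(h)_{[k]},\qquad \lambda_{kj}(h)-\lambda_{kl}(h)\le(h_{[j]}-h_{[l]})_+ . \tag{8}$$

*Proof of Proposition 3.1.* The values (4) satisfy $\rho\tilde b=\sum_y\tilde A_y$ and give $\tilde z_i=\delta_{y_i}f_{y_i}$, so every constraint is tight. The only remaining KKT condition is nonnegativity of the multipliers, which equal $(\delta_y/c+\tilde b_{[k]})/(N_y\xi_y)$. This condition is therefore sufficient. It is also necessary, because $\mathbb EK$ is invertible and so the primal solution determines its coefficients. ∎

### A.2 A uniform decomposition

Let $B^\perp$ have rows $\beta_i-A_{y_i}/N_{y_i}$, and let $T\in\mathbb R^{c\times c}$ have rows $\sqrt{\xi_y/d}\,A_y$. Put
$$t=\|T\|_F,\qquad r=\varepsilon\|B^\perp\|_F,\qquad \Omega_{yk}=\frac{\langle\mu_y,\mu_k\rangle+\mathbb 1\{y=k\}/N_y}{\sqrt{\xi_y\xi_k}}.$$
Define $\tilde T$ in the same way from $\tilde A$. Then $\Sigma=\tilde T^\top\Omega\tilde T$, and $\Omega=I$ for orthogonal means.

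**Lemma A.1.** *On a possibly enlarged probability space there are random vectors $q_i\in\mathbb R^c$, i.i.d. vectors $\chi_i\sim\mathcal N(0,\Omega)$, and a variable $C_0=O_P(1)$, none depending on $\delta$ or $\rho$, such that for all $y$*
$$\sum_{i\in S_y}\|q_i-\chi_i\|^2\le C_0\Big(1+\frac{N_y}{\sqrt d}\Big),\qquad \sum_{i\in S_y}\|q_i\|^2+\Big\|\sum_{i\in S_y}q_i\Big\|^2\le C_0N_y,\qquad \max_i\|q_i\|\le C_0\sqrt{\log N}.$$
*Moreover, simultaneously for all $\delta$ and $\rho$:*

*(a) $\sum_i\|\nu_i-T^\top q_i\|^2\le C_0r^2$;*

*(b) $\|u_y-\hat u_y\|\le C_0(t+r)/\sqrt L$;*

*(c) $\|W^\top W/d-T^\top\Omega T\|\le C_0\big(t^2/\sqrt d+tr/\sqrt N+r^2/N\big)$.*

*Proof.* Let $m_y=\mu_y+\bar g_y$ be the empirical mean of class $y$. Set
$$q_{i[k]}=\sqrt{d/\xi_k}\,\big(\langle g_i,m_k\rangle-\mathbb 1\{y_i=k\}/N_k\big),\qquad \hat\Omega_{yk}=\langle m_y,m_k\rangle/\sqrt{\xi_y\xi_k}.$$
We have $\operatorname{Var}\langle\bar g_y,\mu_k\rangle=\gamma_k/(dN_y)$ and $\operatorname{Var}\langle\bar g_y,\bar g_k\rangle\le2/(dN_yN_k)$. Therefore $\|\hat\Omega-\Omega\|=O_P(d^{-1/2})$.

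The rows of $B^\perp$ sum to zero in each class, so
$$W=\sum_km_kA_k^\top+G^\top B^\perp .$$
This gives (c), since $\|B^\perp\|_F/\sqrt d=r/\sqrt N$. It also shows that $\nu_i-T^\top q_i$ is row $i$ of $(GG^\top-I)B^\perp$, which gives (a). For (b), write
$$u_y-\hat u_y=\sum_k\langle\bar g_k,\mu_y\rangle A_k+(B^\perp)^\top G\mu_y ,$$
and use $\mathbb E\langle\bar g_k,\mu_y\rangle^2\le\gamma_y\xi_k/d$ and $\mathbb E\|G\mu_y\|^2=\varepsilon^2\gamma_y$.

It remains to describe the $q_i$. Let $\bar g'_y$ be independent copies of $\bar g_y$. Gaussian residuals are independent of sample means, so the vectors $g_i'=g_i-\bar g_{y_i}+\bar g'_{y_i}$ are i.i.d. $\mathcal N(0,I_d/d)$ and independent of $(m_k)_k$.

Put $\hat\chi_{i[k]}=\sqrt{d/\xi_k}\langle g_i',m_k\rangle$. For $i\in S_y$ the difference $q_i-\hat\chi_i$ does not depend on $i$. Its entries are
$$\sqrt{d/\xi_k}\,\big(\langle\bar g_y-\bar g_y',m_k\rangle-\mathbb 1\{y=k\}/N_k\big),$$
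which have mean zero and variance $O(1/N_y)$.

Given the means, the $\hat\chi_i$ are i.i.d. $\mathcal N(0,\hat\Omega)$, and $\hat\Omega$ is almost surely invertible. Thus $\hat\chi_i=\hat\Omega^{1/2}\chi^0_i$ with i.i.d. standard Gaussian $\chi^0_i$. Set $\chi_i=\Omega^{1/2}\chi_i^0$. The square root inequality gives $\|\hat\chi_i-\chi_i\|\le O_P(d^{-1/4})\|\chi_i^0\|$. The stated bounds now follow from Markov's inequality and the Gaussian tail bound. ∎

It suffices to prove each theorem on events of probability arbitrarily close to one. We therefore treat $C_0$, and other $O_P(1)$ factors, as constants. The letter $C$ denotes constants that may change from line to line.

### A.3 Proof of Theorem 3.2

Steps 1 and 2 use only $N=O(L)$. Let $\alpha=\varepsilon+N^{-1/2}$, and note that $d^{-1/4}\le\alpha$.

**Step 1: the coefficients.** Let $E=K-\mathbb EK$. It is the sum of $GG^\top-I$, the matrix $(\langle\mu_{y_i},g_j\rangle)_{ij}$, and the transpose of that matrix. The second matrix has expected squared Frobenius norm $O(N^2/(Ld))=O(\varepsilon^2)$. Hence $\|E\|\le C\varepsilon$.

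The matrix with rows $z_i-\tilde z_i$ is $(K+\rho^{-1}\mathbf 1\mathbf 1^\top)(B-\tilde B)+E\tilde B$. Also $K\succeq(1-\|E\|)I$ and $\|\tilde B\|_F^2\le d\tau^2$. So (6) gives
$$\|B-\tilde B\|_F\le C\varepsilon\|\tilde B\|_F\le C\sqrt N\tau .$$
Since $N_y\xi_y=O(1)$ and $\tilde B$ is constant on classes,
$$\|\tilde T\|_F\le C\tau,\qquad \|T-\tilde T\|_F\le C\varepsilon\tau,\qquad r\le C\varepsilon\sqrt N\tau .$$
Lemma A.1(c) now gives the claimed bound on $W^\top W/d$, and Lemma A.1(b) gives $\|u_y-\hat u_y\|\le C\alpha\tau$.

The vectors $\zeta_i=\tilde T^\top\chi_i$ are i.i.d. $\mathcal N(0,\Sigma)$. We have
$$\hat\nu_i-\zeta_i=(u_{y_i}-\hat u_{y_i})+(\nu_i-T^\top q_i)+(T-\tilde T)^\top q_i+\tilde T^\top(q_i-\chi_i).$$
Lemma A.1 and Cauchy–Schwarz therefore give
$$\sum_i\|\hat\nu_i-\zeta_i\|\le CN\alpha\tau. \tag{9}$$

**Step 2: stability.** Hold the $\hat\nu_i$ fixed. By (5), $(\hat V,b)$ is the minimizer of
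$$\hat F(V,b')=\tfrac12\|V\|_F^2+\tfrac\rho2\|b'\|^2+\tfrac12\sum_i\|D_{y_i}(V^\top\mu_{y_i}+b'+\hat\nu_i)\|^2 .$$
Let $(V^\circ,b^\circ,A^\circ)$ solve (3), with or without smoothing, and let $u_y^\circ$ be its logits. Define the residual
$$R=\max_y\Big\|\sum_{i\in S_y}D_y(u_y^\circ+\hat\nu_i)-A_y^\circ\Big\| .$$

*Claim.* Suppose that $R=o(N\tau)$ and that one of the following holds:

- $\rho\ge\eta N$;
- the method is MA and, for a constant $p>0$, there is a connected graph on $[c]$ in which each edge $(k,j)$ has at least $pN$ indices $i\in S_k$ with $\lambda_{kj}(u_k^\circ+\hat\nu_i)\ge p\tau$.

Then $\max_y\|\hat u_y-u_y^\circ\|\le CR/N$.

To prove the claim, take a point $(V^\circ,b^\circ)+\Delta$ on the segment to $(\hat V,b)$, with $\Delta=(\Delta V,\Delta b)$. Put $\Delta u_y=\Delta V^\top\mu_y+\Delta b$ and $|\Delta|=\max_y\|\Delta u_y\|$.

The derivative of $\hat F$ in direction $\Delta$ is nonpositive at this point. By (3), it is at least $-cR|\Delta|$ at $(V^\circ,b^\circ)$. Subtracting and using (7), with $h_i=u^\circ_{y_i}+\hat\nu_i$,
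$$cR|\Delta|\ \ge\ \|\Delta V\|_F^2+\rho\|\Delta b\|^2+\sum_i\|D_{y_i}(h_i)-D_{y_i}(h_i+\Delta u_{y_i})\|^2. \tag{10}$$
Since $N\gamma_y=O(1)$, we have $N\|\Delta u_y-\Delta b\|^2\le C\|\Delta V\|_F^2$. If $\rho\ge\eta N$, the right side of (10) is therefore at least $N|\Delta|^2/C$, which proves the claim.

In the second case, suppose that $|\Delta|\le p\tau/2$. For the indices attached to an edge $(k,j)$, the multiplier $\lambda_{kj}$ is positive at both $h_i$ and $h_i+\Delta u_k$. Constraint $j$ is then tight at both projections, so the corresponding term of (10) is at least $\frac12\langle\Delta u_k,e_k-e_j\rangle^2$.

Hence the right side of (10) controls $N\langle\Delta b,e_k-e_j\rangle^2$ for every edge. Because $\Delta b\perp\mathbf 1$ and the graph is connected, it is again at least $N|\Delta|^2/C$. Thus $|\Delta|\le p\tau/2$ implies $|\Delta|\le CR/N=o(\tau)$. By continuity along the segment, the bound holds at its endpoint. This proves the claim.

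**Step 3: the residual.** Apply the claim to the smoothed solution. Since $D_y$ is 1-Lipschitz, $D_y(u_y^{\rm sm}+\zeta_i)$ has total variance at most $\tau^2$. Together with (9), this gives $R\le CN\alpha\tau=o(N\tau)$.

Under (ii), consider an edge $(k,j)$. The variable $\lambda_{kj}(u_k^{\rm sm}+\zeta)$ has mean at least $\eta\tau$ and variance at most $\tau^2$. By the Paley–Zygmund inequality, it is at least $\eta\tau/2$ with probability at least $\eta^2/(4+4\eta^2)$. So, with probability tending to one, a constant fraction of the $N_k\ge\eta N$ vectors $\zeta_i$ have this property. By (9), $\|\hat\nu_i-\zeta_i\|\le\eta\tau/4$ for all but $o(N)$ indices.

The claim thus applies under either (i) or (ii). Combined with Step 1, it gives $\|u_y-u_y^{\rm sm}\|\le C\alpha\tau$.

**Step 4: the errors.** By the square root inequality, we can couple (2) with $\mathcal N(u_y^{\rm sm},\Sigma)$ so that they differ by $o(\tau)$ in root mean square. A Gaussian variable whose absolute mean plus standard deviation is at least $\eta\tau$ lies within $o(\tau)$ of zero with probability $o(1)$. So the signs of the relevant logit differences agree with probability $1-o(1)$. ∎

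## B Methods analysis

### B.1 Proof of Theorem 4.1

Scale the margins so that $\delta_y=\xi_y/\theta_y$. By (4), $\tilde A_y=f_y/\theta_y$, so $\|\tilde T\|_F\asymp1/L$. Here $\hat u_y=\gamma_yA_y$. Put $t'=t+r/\sqrt L$. Call a class *small* if $N_y\le L$ and *large* otherwise.

A mean minimizes the sum of squared deviations, so (5) gives
$$\sum_{i\in S_y}\|\beta_i-A_y/N_y\|^2\le\sum_{i\in S_y}\|\beta_i-D_y(u_y)\|^2\le\sum_{i\in S_y}\|\nu_i\|^2\le C(N_yt^2+r^2). \tag{11}$$
This holds for all $\delta$ and $\rho$. Summing over $y$ and absorbing $r^2=\varepsilon^2\|B^\perp\|_F^2$ gives $r\le C\varepsilon\sqrt N\,t$. Hence $\sum_i\|\hat\nu_i\|^2\le CNt'^2$.

Substitute $z_i=\gamma_{y_i}A_{y_i}+\beta_i+\hat\nu_i$ into (6). Cauchy–Schwarz then gives
$$d\|T-\tilde T\|_F^2\le\sum_y\gamma_y\|A_y-\tilde A_y\|^2+\|B-\tilde B\|_F^2\le\sum_i\|\hat\nu_i\|^2 .$$
Therefore $\|T-\tilde T\|_F\le C\varepsilon t'$.

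**Bounding $r$.** Let $y$ be large, so that $\delta_y=O(1/L)$. Sum the complementary slackness identity $\langle\beta_i,z_i\rangle=\delta_y\beta_{i[y]}$ over $S_y$. Using $\sum_{S_y}\|\beta_i\|\le\sqrt2\|A_y\|$ and Lemma A.1, we get
$$\gamma_y\|A_y\|^2+\sum_{S_y}\|\beta_i\|^2\le C\|A_y\|\big(L^{-1}+t'\sqrt{\log N}\big)+Cr\Big(\sum_{S_y}\|\beta_i\|^2\Big)^{1/2}.$$
Since $\gamma_y\asymp1/L$, this implies
$$\sum_{S_y}\|\beta_i\|^2\le C\big(L(L^{-1}+t')^2\log N+r^2\big).$$
Combining this with (11) for the small classes and $\varepsilon^2\log N\to0$ gives $r/\sqrt L=o(L^{-1}+t')$. It follows that $t'=\|\tilde T\|_F+o(L^{-1}+t')$, so $t'\asymp1/L$. Consequently $\|T-\tilde T\|_F$, $r/\sqrt L$ and $\|u_y-\hat u_y\|$ are all $o(1/L)$.

**The errors.** Let $v_y=1/(s_y^2N_y)=N_1/(\theta_y^2N_y)$, which is bounded. Lemma A.1(c) gives
$$L^2\|W(e_y-e_k)\|^2/d=v_y+v_k+o(1).$$
Averaging the constraints over $S_y$, and using the bound on $\|\sum_{S_y}q_i\|$, gives
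$$\xi_y\langle A_y,e_y-e_k\rangle\ge\delta_y-o(1/L)-C(t+r)/\sqrt{N_y}.$$
Multiply by $\gamma_y/\xi_y\le\min\{1,\sqrt{N_y\gamma_y}\}$ to obtain $L\langle u_y,e_y-e_k\rangle\ge1-o(1)$. Thus $\mathrm{Err}_{y\to k}\le Q(z^\infty_{yk})+o(1)$ for every pair.

For the matching lower bound, let $y$ maximize $v_y$. This class belongs to a pair maximizing $Q(z^\infty_{yk})$, and $v_y\ge v_1$ implies $N_y=O(N_1)$. For this class, $\|T-\tilde T\|_F=o(1/L)$ gives $A_y=\tilde A_y+o(1)$. So $L\langle u_y,e_y-e_k\rangle=1+o(1)$, and $\mathrm{Err}_{y\to k}=Q(z^\infty_{yk})+o(1)$ for all $k\ne y$. ∎

### B.2 Proofs of Theorems 4.2 and 4.3

We first evaluate (4) at $\delta^\star$, for orthogonal means, fixed $\rho$ and $N=o(L)$. Scale the margins so that $\delta_y=\pi_y\xi_y$, where
$$\pi_y=\big(1+\gamma_y(M+\rho)/2\big)^{-1}=1-o(1).$$
Then $\tilde b_{[y]}-\tilde b_{[k]}=\pi_y\pi_k(\gamma_k-\gamma_y)/2=O(1/L)$, while $\delta_y\gg1/L$. So Proposition 3.1 applies, and
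$$\tilde A_y=f_y+o(1),\qquad L\langle\tilde u_y,e_y-e_k\rangle=\frac{\theta_y+\theta_k}2+o(1),\qquad L^2\Sigma=\sum_y\frac{N_1}{N_y}f_yf_y^\top+o(1). \tag{12}$$
In particular, $\lambda_{yk}(\tilde u_y)=(1+o(1))/(cN_y)\gg1/L\asymp\tau$.

*Proof of Theorem 4.2.* Let $\lambda_0=\min_{y\ne k}\lambda_{yk}(\tilde u_y)$. If $\|v\|<\lambda_0$, all multipliers at $\tilde u_y+v$ are positive. All constraints are then tight at the projection, so
$$D_y(\tilde u_y+v)=D_y(\tilde u_y)-\big(I-\tfrac1c\mathbf 1\mathbf 1^\top\big)v .$$
Therefore
$$\|\mathbb ED_y(\tilde u_y+\zeta)-D_y(\tilde u_y)\|\le2\,\mathbb E\big[\|\zeta\|\mathbb 1\{\|\zeta\|\ge\lambda_0\}\big]\le2\tau^2/\lambda_0=o(\tau).$$

Apply the claim in Appendix A.3 to the unsmoothed solution. By (9), the last display and the variance bound of Step 3, $R=o(N\tau)$. The average of $\|\hat\nu_i\|$ over $S_c$ is $O(\tau)$, so the star centered at class $c$ serves as the required graph. With Step 1, this proves the first statement. The second follows from it and (12). ∎

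*Proof of Theorem 4.3.* By Step 1 of Appendix A.3, $B-\tilde B=O_P(d^{-1/2})$. By (12), all multipliers of the trained predictor are therefore positive with probability tending to one. On that event all constraints are tight. Since $z_i\perp\mathbf 1$, we get $z_i=\delta_{y_i}f_{y_i}=\tilde z_i$. Hence
$$B-\tilde B=-(K+\rho^{-1}\mathbf 1\mathbf 1^\top)^{-1}E\tilde B .$$
Since $K\to I$ in probability,
$$\sqrt d\,(b-\tilde b)=-\frac{\tilde B^\top\sqrt dE\,\mathbf 1}{N+\rho}+o_P(1).$$

The entries $\langle\mu_{y_i},g_j\rangle$ are $O_P(d^{-3/4})$. By the central limit theorem, $\sqrt dE$ converges in law to a symmetric Gaussian matrix. Its entries on and above the diagonal are independent, with variance 2 on the diagonal and 1 above it. Thus $\sqrt dE\mathbf 1\Rightarrow\mathcal N(0,NI+\mathbf 1\mathbf 1^\top)$.

We have $\tilde B^\top\mathbf 1=\rho\tilde b\to0$ and $\tilde B^\top\tilde B\to\sum_yf_yf_y^\top/N_y$. Therefore
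$$\sqrt d\,(b-\tilde b)\Rightarrow\frac{\sqrt N}{N+\rho}\sum_y\frac{Z_y}{\sqrt{N_y}}f_y .$$
Finally, Lemma A.1 gives $W^\top\mu_y=\tilde V^\top\mu_y+o_P(d^{-1/2})$ and $W^\top W=d\Sigma+o_P(1)$. Substituting into (2) and using (12) completes the proof. ∎

### B.3 Proofs of Proposition 4.4 and Corollary 4.5

In this subsection $V,b,A_y$ denote the solution of (3), either for $\zeta=0$ or for $\zeta\sim\mathcal N(0,\Sigma)$, and $u_y=V^\top\mu_y+b$.

*Proof of Proposition 4.4.* Note that $1\in\mathcal R$ and $c\notin\mathcal R$. Since $D_y(0)=\delta_yf_y$, we have $d\tau^2\le2F_0(0,0)=O(1/N_1)$, so $\tau=O(1/L)$. The Lipschitz property gives
$$N_y\mathbb ED_y(h+\zeta)=a_yf_y+o(1)\qquad\text{for } y\in\mathcal R\text{ and } h=O(1/L). \tag{13}$$

**The logits are $O(1/L)$.** Put $v=\sqrt L\|V\|_F$ and $\omega_y=L(\max_jb_{[j]}-b_{[y]})\ge0$. Then $L\|u_y-b\|\le Cv$. Since $b\perp\mathbf 1$, we also have $L\max_jb_{[j]}=\frac1c\sum_y\omega_y$.

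We bound the terms of $F_\zeta(V,b)-F_\zeta(0,0)\le0$ from below.

- For $y\in\mathcal R$, convexity and (13) show that the term is at least $-\langle a_yf_y+o(1),u_y\rangle$.
- For $y\notin\mathcal R$, Jensen's inequality shows that it is at least $\frac{N_y}4(\max_ju_{y[j]}-u_{y[y]})^2-O(1/L)$.

Multiplying by $L$ and rearranging gives
$$\frac{v^2}2+\sum_{y\notin\mathcal R}\frac{n_y}5(\omega_y-Cv)_+^2+\sum_{y\in\mathcal R}(a_y-\bar a-o(1))\,\omega_y\le C\Big(1+v+\sum_{y\notin\mathcal R}\omega_y\Big).$$
So $v$ and all $\omega_y$ are bounded. Hence $b$ and all $u_y$ are $O(1/L)$, and (13) gives $A_y=a_yf_y+o(1)$ for $y\in\mathcal R$. This holds both with and without smoothing.

**Connectivity.** Now take the smoothed solution. For $j\in\mathcal R$, coordinate $j$ of $\sum_yA_y=\rho b=o(1)$ reads
$$\sum_{k\notin\mathcal R}N_k\,\mathbb E\lambda_{kj}(u_k+\zeta)=a_j-\bar a+o(1).$$
So for small enough $\eta$, each $j\in\mathcal R$ is joined to some $k\notin\mathcal R$.

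It remains to join each $k\notin\mathcal R$ to class 1. Since $\Sigma\succeq\tilde A_1\tilde A_1^\top/L^2$, we can write
$$\zeta=Z\,(a_1f_1+o(1))/L+\zeta',$$
where $Z\sim\mathcal N(0,1)$ is independent of $\zeta'$ and $\mathbb E\|\zeta'\|^2=O(L^{-2})$.

At $h=xf_1$ with $x>0$, (8) shows that $\lambda_{k1}$ is the largest multiplier and that the multipliers sum to at least $x/2$. Thus $\lambda_{k1}(xf_1)\ge x/(2c)$.

Consider the event that $\|\zeta'\|\le C/L$ and $Z\in[\kappa,\kappa+1]$, for a sufficiently large constant $\kappa$. Its probability is bounded below. On it, the Lipschitz property and $a_1>0$ give $\lambda_{k1}(u_k+\zeta)\ge1/L$. Hence $k$ is joined to 1, and the graph is connected. ∎

*Proof of Corollary 4.5.* Proposition 4.4 applies with $\mathcal R=\{1\}$. Its proof gives $A_1=f_1+o(1)$ and $A_2=\rho b-A_1=-f_1+o(1)$, with and without smoothing. So $L^2\Sigma\to f_1f_1^\top$.

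Put $x_d=L\langle u_2,e_2-e_1\rangle$, which is bounded. Then $L\langle u_1,e_1-e_2\rangle=\Theta-x_d+o(1)$.

With two classes, $\lambda_{21}(h)=\frac12(\delta_2+h_{[1]}-h_{[2]})_+$. For the smoothed solution, the equation $-A_{2[1]}=\frac12+o(1)$ becomes
$$n\,\varphi(a/n-x_d)=1+o(1).$$
Thus $x_d\to x$, and Theorem 3.2 gives the errors. Without smoothing, $\varphi$ is replaced by the positive part, which gives $(a-1)/n$.

As $a$ ranges over $[0,\infty)$, $x$ ranges over $[-\varphi^{-1}(1/n),\infty)$. Maximizing $\min\{x,\Theta-x\}$ over this interval gives the last statement. ∎

### B.4 Proof of Theorem 4.6

Fix $p\in(0,1)$ and work on an event of probability at least $1-p$ on which $C_0$ is bounded. Suppose that some $\delta$ gives $\mathrm{Err}_{\rm wc}\le1-p$. We derive a contradiction for large $d$. No constant, $o(1)$ term or exceptional event below depends on $\delta$.

As in Appendix B.1, put $t'=t+r/\sqrt L$, and call a class small if $N_y\le L$ and large otherwise. For $i\in S_k$ write $\lambda_{ij}=\lambda_{kj}(u_k+\nu_i)$. Define the *flows*
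$$\Lambda_{kj}=\sum_{i\in S_k}\lambda_{ij},\qquad \mathrm{out}_k=\sum_{j\ne k}\Lambda_{kj},\qquad \mathrm{in}_k=\sum_{j\ne k}\Lambda_{jk},\qquad \Lambda=Lt'+\max_{k\ne j}\Lambda_{kj}.$$
Then $A_k=\sum_j\Lambda_{kj}(e_k-e_j)$ and $\rho b_{[k]}=\mathrm{out}_k-\mathrm{in}_k$. Since $B\ne0$, some flow is positive and so $t>0$. Lemma A.1 and $N\ge L$ give
$$u_k=b+\gamma_kA_k+O(t'),\qquad \|W\|/\sqrt d\le Ct',\qquad \sum_{i\in S_k}\|\nu_i\|\le C(N_k+L)t'. \tag{14}$$

Steps 1–4 show that all flows are $O(Lt)$. Step 5 shows that the largest class needs more.

**Step 1: the bias.** By (2) and (14), the bound $\mathrm{Err}_{k\to j}\le1-p$ forces $u_{k[j]}-u_{k[k]}\le Ct'$. Therefore
$$\max_jb_{[j]}-b_{[k]}\le C(t'+\mathrm{out}_k/L).$$
Since $b\perp\mathbf 1$ and $\rho=O(L)$, it follows that
$$\mathrm{in}_k\le C(Lt'+\mathrm{out}_k),\qquad \|u_k\|\le C\Lambda/L. \tag{15}$$

For the smallest class, $\mathrm{out}_1\le t\sqrt{d/\xi_1}\le Lt$. Hence $\mathrm{in}_1\le CLt'$, and $b_{[j]}-b_{[1]}\le Ct'$ for all $j$. By (14),
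$$u_{k[j]}-u_{k[1]}\le Ct'-\gamma_k\Lambda_{kj}\qquad\text{for }k\ne1,\ j\ne k. \tag{16}$$

**Step 2: small and large classes.** Let $k\ne1$. Sum the last inequality of (8), with $l=1$, over $S_k$. By (14) and (16), $\mathrm{out}_k\le C(N_k+L)t'$. With (15), this shows that
$$\mathrm{out}_k+\mathrm{in}_k\le CLt'\quad\text{for every small class } k. \tag{17}$$

Summing the middle inequality of (8), with $j=1$, gives
$$N_k(\delta_k+u_{k[1]}-u_{k[k]})\le C(N_k+L)t'.$$
Combine this with (16) and the first inequality of (8). For a large class $k$ and $i\in S_k$, we obtain
$$\lambda_{ij}\le\big(Ct'-\gamma_k\Lambda_{kj}+\nu_{i[j]}-\nu_{i[k]}\big)_+ . \tag{18}$$

**Step 3: the remainder.** For $i$ in a large class, (18) gives
$$\|\beta_i\|\le C\big(t'\sqrt{\log N}+\|\nu_i-T^\top q_i\|\big).$$
Multiply by $\|\beta_i\|$ and sum over the large classes. Using $\sum_i\|\beta_i\|\le C\Lambda$, Lemma A.1(a) and Cauchy–Schwarz, these classes satisfy
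$$\sum_i\|\beta_i\|^2\le C\big(\Lambda t'\sqrt{\log N}+r^2\big).$$
Use (11) for the small classes, and note that $r^2\le Lt'^2\le\Lambda t'$. We conclude that $\|B^\perp\|_F^2\le C\Lambda t'\sqrt{\log N}$. Since $\varepsilon^2\sqrt{\log N}\to0$,
$$r^2=o(\Lambda t'),\qquad\text{and in particular}\qquad r^2=o(\Lambda^2/L). \tag{19}$$

**Step 4: all flows are $O(Lt')$.** Let $\Lambda_{kj}$ be the largest flow, and suppose that $\Lambda_{kj}\ge\kappa Lt'$ for a sufficiently large constant $\kappa$. By (17), both $k$ and $j$ are large. Put $w=e_j-e_k$ and $H=\sum_{i\le N}\langle\nu_i,w\rangle^2$.

By (18) and the inequality $(x-a)_+\le x^2/(4a)$, valid for $a>0$,
$$\Lambda_{kj}\le\sum_{i\in S_k}\big(\langle\nu_i,w\rangle-\gamma_k\Lambda_{kj}/2\big)_+\le\frac H{2\gamma_k\Lambda_{kj}} .$$
So $H\ge\Lambda^2/(CL)$. On the other hand, Lemma A.1 gives
$$H\le CN\|Tw\|^2+Cr^2=C\varepsilon^2\sum_l\xi_l\langle A_l,w\rangle^2+Cr^2 .$$

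If $l$ is large, then $\xi_l\le C/L$ and its term in the sum is at most $C\Lambda^2/L$.

If $l$ is small, then $l\notin\{j,k\}$. The last inequality of (8), together with (15), gives
$$|\langle A_l,w\rangle|\le\sum_{i\in S_l}|\langle u_l+\nu_i,w\rangle|\le CN_l\Lambda/L+\sqrt{N_lH}.$$
Since $\xi_l\le C/N_l$, its term is at most $C(\Lambda^2/L+H)$.

With (19) and $\varepsilon\to0$, these bounds give $H=o(\Lambda^2/L)$, a contradiction. Thus $\Lambda\le CLt'$. By (19), $r=o(\sqrt L\,t')$, so $t'\le2t$ for large $d$. Using (15), for every $k$,
$$\mathrm{out}_k\le CLt,\qquad \|u_k\|\le Ct,\qquad r\le\sqrt L\,t. \tag{20}$$

**Step 5: the largest class cannot be fitted.** The rows of $T$ are orthogonal to $\mathbf 1$, so $\sum_j\|T(e_j-e_c)\|^2\ge t^2$. Choose $j$ such that $v=T(e_j-e_c)$ has $\|v\|\ge t/\sqrt c$. By (8), (20) and $\delta_c>0$, every $i\in S_c$ satisfies
$$2\beta_{i[c]}\ge\langle q_i,v\rangle-C_1t-\sqrt2\,\|\nu_i-T^\top q_i\| \tag{21}$$
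for a constant $C_1$.

Let $\kappa'=\sqrt c\,(C_1+1)$. The $\chi_i$ are standard Gaussian vectors, and the average of $\|q_i-\chi_i\|^2$ over $S_c$ tends to zero. So there is a constant $p'>0$ for which the following holds outside an event of probability $o(1)$. For each of the $2^c$ sign patterns, at least $p'N_c$ of the vectors $q_i$ with $i\in S_c$ have that pattern and have all coordinates of magnitude at least $\kappa'$.

For the sign pattern of $v$, these indices satisfy $\langle q_i,v\rangle\ge\kappa'\|v\|\ge(C_1+1)t$. Summing (21) over them and using (20) gives
$$2\,\mathrm{out}_c\ge p'N_ct-C\sqrt{N_c}\,r\ge\big(p'N_c-C\sqrt{N_cL}\big)\,t .$$
Since $N_c\ge N/c\gg L$ and $t>0$, this contradicts $\mathrm{out}_c\le CLt$.

Therefore, with probability at least $1-p-o(1)$, every $\delta$ gives $\mathrm{Err}_{\rm wc}>1-p$. As $p$ was arbitrary, the theorem follows. ∎
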